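# A Short Proof of Spectral Consistency for Network Inference from Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning the Laplacian of an undirected network from single snapshots of $M$ consensus processes with unknown rates and durations. Segarra, Schaub, and Jadbabaie showed that the sample covariance of the snapshots, written in the Laplacian eigenbasis, becomes diagonal with decreasing diagonal entries as $M$ grows. We derive both facts from one Gaussian integral, which reduces each of them to a $2\times2$ determinant. The proof needs neither sub-exponential random variables nor concentration of the diagonal entries. It retains the exponential error bounds, and it lowers the number of snapshots required for the ordering from order $\tau^{-4}$ to order $\tau^{-3}$, where $\tau$ is the separation between the gains of the dynamics. An example shows that the exponent $3$ is optimal.

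## I. INTRODUCTION

Consensus is a standard description of how the agents in a network come to agree [1]. In many applications the states of the agents can be measured but their links cannot, so the network has to be inferred from the signals it produces [2]. If all signals arise by passing white noise through the same graph filter, their covariance shares its eigenvectors with the network. This observation underlies the methods in [3], [4].

Segarra, Schaub, and Jadbabaie [5] treated the harder case in which every signal comes from a different, unknown consensus filter. Their main result has two parts. The Laplacian eigenbasis asymptotically diagonalizes the sample covariance [5, Prop. 1], and the resulting diagonal reveals the order of the Laplacian eigenvalues [5, Prop. 2]. The journal version returns to both questions in [6, Thms. 3 and 4].

The argument in [5] rests on two lemmas that give sub-exponential parameters for products and for squares of Gaussians. These parameters are aggregated over the snapshots and inserted into a two-regime tail bound. Each diagonal entry is then confined to a window around its mean, narrow enough both to avoid the other windows and to stay in the correct regime. One could instead quote the Hanson–Wright inequality [7], [8] or a covariance bound for non-identically distributed vectors [9], but the same estimates then reappear in the proof of the quoted result.

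In this paper we do not estimate the individual diagonal entries at all. Their order depends only on the sign of a difference, and the probability of the wrong sign is controlled by the elementary inequality
$$
(1+\tau a^2)(1-\tau b^2)\ \ge\ 1+\tau^3 ,
$$
valid for gains $a,b\in[0,1]$ with $a-b\ge\tau>0$. The left-hand side is a $2\times2$ determinant, and a second determinant handles the off-diagonal entries.

The tools are classical: the exponential Markov inequality [10] and the Gaussian integral of a quadratic form (see [11] for a survey of such forms). Applying them directly to the difference of two energies is an idea borrowed from the error analysis of square-law receivers in fading channels [12]. Our contribution is to show that this idea, together with the inequality above, proves the result of [5] with a better sample size.

Section II recalls the model, and Section III sets up the claims to be proved. Section IV contains the proof (Sections IV-A and IV-B) and a consequence for the sample eigenvectors (Section IV-C). Section V examines the separation hypothesis through two examples, and Section VI concludes.

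**Notation:** Matrices and vectors are set in boldface, and $X_{ij}$ is an entry of $\mathbf X$. We write $\mathbf I$ for the identity, $\mathbf 1$ for the all-one vector, $\operatorname{diag}(\cdot)$ for a diagonal matrix, and $\|\cdot\|$ for the spectral norm. Probability and expectation are $\mathbb P$ and $\mathbb E$. Logarithms are natural.

## II. PRELIMINARIES

**Networks.** A weighted, undirected network on $N\ge2$ nodes with adjacency matrix $\mathbf A$ has Laplacian $\mathbf L=\operatorname{diag}(\mathbf A\mathbf 1)-\mathbf A$. We write $\mathbf L=\mathbf V\operatorname{diag}(\lambda_1,\dots,\lambda_N)\mathbf V^\top$, where $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ is orthogonal. As in [5], the eigenvalues satisfy $0=\lambda_1<\dots<\lambda_N$.

**Consensus dynamics.** One consensus step with rate $\alpha$ multiplies the vector of opinions by $\mathbf I-\alpha\mathbf L$. It therefore scales the component along $\mathbf v_i$ by $1-\alpha\lambda_i$. This factor lies in $(0,1]$ whenever $0<\alpha<1/\lambda_N$.

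## III. PROBLEM FORMULATION

In the model of [5], one observes the snapshots
$$
\mathbf y_k=\prod_{t=1}^{T_k}\big(\mathbf I-\alpha_t^{(k)}\mathbf L\big)\,\mathbf x_k,\qquad k=1,\dots,M. \tag{1}
$$
The inputs $\mathbf x_k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent. The finite durations $T_k$ and the rates $0<\alpha_t^{(k)}<1/\lambda_N$ are deterministic and unknown. The $k$th process scales the component along $\mathbf v_i$ by the *gain*
$$
h_{k,i}:=\prod_{t=1}^{T_k}\big(1-\alpha_t^{(k)}\lambda_i\big)\in(0,1]. \tag{2}
$$
The objects of interest are the sample covariance and its expression in the eigenbasis,
$$
\mathbf S_M:=\frac1M\sum_{k=1}^M\mathbf y_k\mathbf y_k^\top,\qquad \mathbf B^{(M)}:=\mathbf V^\top\mathbf S_M\mathbf V .
$$

We must show that the off-diagonal entries of $\mathbf B^{(M)}$ vanish as $M\to\infty$, and that its diagonal is decreasing with high probability. The first claim needs no further hypothesis. For the second, we assume that there is a $\tau>0$ such that
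$$
h_{k,i}-h_{k,i+1}\ge\tau\qquad\text{for all $k$ and all $i<N$}. \tag{3}
$$
By (2), necessarily $\tau<1$. This is not an additional assumption relative to [5], where it is introduced, with strict inequality, inside the proof of Proposition 2. Section V shows that the second claim is false if it is simply dropped.

## IV. SPECTRAL CONSISTENCY FROM TWO DETERMINANTS

Both claims involve only two coordinates at a time. Dividing the snapshots by $\sigma$, we take $\sigma=1$ in all proofs and examples. For a pair $i\ne j$, put $a_k:=h_{k,i}$, $b_k:=h_{k,j}$, and
$$
\mathbf z_k=(\xi_k,\eta_k)^\top:=(\mathbf v_i^\top\mathbf x_k,\ \mathbf v_j^\top\mathbf x_k)^\top .
$$
Since $\mathbf v_i$ and $\mathbf v_j$ are orthonormal, the $\mathbf z_k$ are independent standard Gaussian vectors in $\mathbb R^2$. Moreover, $\mathbf v_i^\top\mathbf y_k=a_k\xi_k$ and $\mathbf v_j^\top\mathbf y_k=b_k\eta_k$, so
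$$
B^{(M)}_{ij}=\frac1M\sum_{k=1}^M a_kb_k\,\xi_k\eta_k,\qquad
B^{(M)}_{ii}-B^{(M)}_{jj}=\frac1M\sum_{k=1}^M\big(a_k^2\xi_k^2-b_k^2\eta_k^2\big). \tag{4}
$$

### A. Diagonalizing the sample covariance

Both quantities in (4) are averages of quadratic forms in the $\mathbf z_k$, so one lemma serves for both.

**Lemma 1.** *Let $\mathbf Q_1,\dots,\mathbf Q_M$ be deterministic symmetric $2\times2$ matrices such that every $\mathbf I-\mathbf Q_k$ is positive definite with determinant at least $d>0$. Then, for every real $r$,*
$$
\mathbb P\Big(\frac1M\sum_{k=1}^M\mathbf z_k^\top\mathbf Q_k\mathbf z_k\ge r\Big)\le(e^r d)^{-M/2}. \tag{5}
$$

**Proof:** The substitution $\mathbf u=(\mathbf I-\mathbf Q_k)^{1/2}\mathbf z$ gives
$$
\mathbb E\,e^{\mathbf z_k^\top\mathbf Q_k\mathbf z_k/2}
=\frac1{2\pi}\int_{\mathbb R^2}e^{-\mathbf z^\top(\mathbf I-\mathbf Q_k)\mathbf z/2}\,\mathrm d\mathbf z
=\det(\mathbf I-\mathbf Q_k)^{-1/2}.
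$$
By independence, the product of these $M$ exponentials has mean at most $d^{-M/2}$. Apply Markov's inequality to this product at level $e^{Mr/2}$. ∎

In both applications, the upper-left entry of $\mathbf I-\mathbf Q_k$ is at least $1$. Positive definiteness therefore follows once the determinant is shown to be positive.

**Proposition 1.** *For all $i\ne j$, $M\ge1$, and $0<l\le\sqrt2$,*
$$
\mathbb P\big(|B^{(M)}_{ij}|\ge\sigma^2 l\big)\le2e^{-Ml^2/4}. \tag{6}
$$
*Consequently, $B^{(M)}_{ij}\to0$ almost surely as $M\to\infty$.*

**Proof:** Take
$$
\mathbf Q_k=\pm\frac{l\,a_kb_k}{2}\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$
with the same sign for all $k$. By (4), the average in (5) is $\pm\,l\,B^{(M)}_{ij}$. Since $1/(1-x)\le1+2x\le e^{2x}$ for $0\le x\le1/2$,
$$
\det(\mathbf I-\mathbf Q_k)=1-l^2a_k^2b_k^2/4\ \ge\ 1-l^2/4\ \ge\ e^{-l^2/2}.
$$
Lemma 1 with $r=l^2$ gives $\mathbb P(\pm B^{(M)}_{ij}\ge l)\le e^{-Ml^2/4}$, which proves (6). The bound is summable in $M$ for each $l$, so the Borel–Cantelli lemma gives the limit. ∎

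Inequality (6) is the tail bound in [5, (17)]. The determinant and its lower bound are those behind [5, Lemma 1], used here without passing through sub-exponential parameters. The main departure from [5] comes next.

### B. Ordering the eigenvalues

We compare two diagonal entries by applying Lemma 1 to their difference, without centering it.

**Proposition 2.** *Assume (3). For every $M\ge1$, the ordering*
$$
B^{(M)}_{11}>B^{(M)}_{22}>\dots>B^{(M)}_{NN} \tag{7}
$$
*fails with probability at most $(N-1)(1+\tau^3)^{-M/2}$. In particular, for $0<\delta<1$, it holds with probability at least $1-\delta$ whenever*
$$
M\ge M_\delta:=\frac{3}{\tau^3}\log\frac N\delta . \tag{8}
$$

**Proof:** Let $j=i+1$ and take $\mathbf Q_k=\tau\operatorname{diag}(-a_k^2,\,b_k^2)$. By (4), the average in (5) is $\tau\big(B^{(M)}_{jj}-B^{(M)}_{ii}\big)$. Using $a_k-b_k\ge\tau$ and $a_k^2b_k^2\le b_k$, and then $a_k\ge\tau$, we obtain
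$$
\begin{aligned}
\det(\mathbf I-\mathbf Q_k)&=1+\tau(a_k-b_k)(a_k+b_k)-\tau^2a_k^2b_k^2\\
&\ge1+\tau^2(a_k+b_k)-\tau^2b_k\ \ge\ 1+\tau^3 .
\end{aligned} \tag{9}
$$
Lemma 1 with $r=0$ gives $\mathbb P\big(B^{(M)}_{jj}\ge B^{(M)}_{ii}\big)\le(1+\tau^3)^{-M/2}$. Summing over the $N-1$ consecutive pairs proves the first claim. The second follows because $1+x\ge2^x\ge e^{2x/3}$ on $[0,1]$. ∎

This completes the proof of the main result of [5]. The threshold in [5, (25)] is $8\beta^2\tau^{-4}\log(2N/\delta)$ with an auxiliary parameter $\beta\ge2$, so (8) is always smaller. The failure probabilities are also summable in $M$. Hence, after enlarging $M_\delta$, the ordering holds *simultaneously* for all $M\ge M_\delta$ with probability at least $1-\delta$.

The saving of a factor $1/\tau$ has a simple explanation. A summand of the difference in (4) can have mean as small as about $\tau^2$, and it can have variance of order one. The first happens only for small gains and the second only for large gains. Uniform windows around the means pay for both at once, whereas (9) balances them within each snapshot.

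If rates are of no interest, the classical second-moment proof of the weak law of large numbers can also be applied to (4). The first quantity has mean zero and variance at most $1/M$. For $j=i+1$ and under (3), the second has mean at least $\tau^2$ and variance at most $4/M$. Chebyshev's inequality then gives $B^{(M)}_{ij}\to0$ in probability and $M_\delta=4N/(\delta\tau^4)$. Lemma 1 is what preserves the exponential tail and the logarithmic dependence on $N/\delta$ obtained in [5].

### C. Recovering the eigenbasis

The convex program in [5] takes the sorted eigenvectors of $\mathbf S_M$ as its input. Although this is not needed for Propositions 1 and 2, the determinant (9) also shows that these vectors converge.

**Corollary 1.** *Assume (3), and let $\tilde{\mathbf v}_i$ be a unit eigenvector for the $i$th largest eigenvalue of $\mathbf S_M$. Then $|\mathbf v_i^\top\tilde{\mathbf v}_i|\to1$ almost surely for every $i$.*

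**Proof:** Taking $r=-\tau^3/3$ instead of $r=0$ in the previous proof gives
$$
\mathbb P\big(B^{(M)}_{ii}-B^{(M)}_{i+1,i+1}\le\gamma\big)\le e^{-M\tau^3/6},\qquad\gamma:=\tau^2/3 .
$$
Thus, almost surely, all consecutive diagonal gaps exceed $\gamma$ for large $M$. Split $\mathbf B^{(M)}=\boldsymbol\Delta+\mathbf R$ into its diagonal and off-diagonal parts. By Proposition 1, $\epsilon:=\|\mathbf R\|\to0$ almost surely.

Weyl's inequality states that a symmetric perturbation of spectral norm $\epsilon$ moves each sorted eigenvalue of a symmetric matrix by at most $\epsilon$. For large $M$, the $i$th largest eigenvalue $\mu$ of $\mathbf B^{(M)}$ is therefore at distance at least $\gamma-\epsilon>0$ from every $\Delta_{jj}$ with $j\ne i$. The unit vector $\mathbf u=\mathbf V^\top\tilde{\mathbf v}_i$ satisfies $(\boldsymbol\Delta-\mu\mathbf I)\mathbf u=-\mathbf R\mathbf u$. Taking norms gives $(\gamma-\epsilon)^2(1-u_i^2)\le\epsilon^2$, so $|u_i|\to1$. ∎

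## V. EXAMPLES

Two examples clarify the role of (3). Neither is used in the proofs above.

**Vanishing separation.** Let $N=2$, $T_k=1$, and $\alpha_1^{(k)}=2^{-k}/\lambda_2$. This is an instance of (1) with gains $a_k=1$ and $b_k=1-2^{-k}$. By (4),
$$
\sqrt M\big(B^{(M)}_{11}-B^{(M)}_{22}\big)=\frac1{\sqrt M}\sum_{k=1}^M(\xi_k^2-\eta_k^2)+\frac1{\sqrt M}\sum_{k=1}^M(1-b_k^2)\eta_k^2 .
$$
The first term converges in distribution to $\mathcal N(0,4)$. The second is nonnegative with mean at most $2/\sqrt M$. The probability of (7) therefore tends to $1/2$, so the ordering claim requires some separation hypothesis.

**Optimality of the exponent.** Take the unweighted path on three nodes, whose Laplacian eigenvalues are $0,1,3$. Fix $c>0$. For $\tau\le1/4$, set $M=\lceil c\tau^{-3}\rceil$ and $m=\lceil c\tau^{-2}\rceil$.

Let the first $m$ processes take one step with rate $\tau$, which gives gains $(1,\,1-\tau,\,1-3\tau)$. Let the others take $T$ steps with a constant rate $\alpha<1/3$, where $T$ and $\alpha$ satisfy $(1-\alpha)^T=2\tau$. Their gains are $(1,\,2\tau,\,b)$ with $b=(1-3\alpha)^T\le(1-\alpha)^{3T}=8\tau^3$. Both groups satisfy (3).

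As $\tau\to0$, the variable $W:=M\big(B^{(M)}_{22}-B^{(M)}_{33}\big)/\sqrt m$ has mean
$$
\frac{m(4\tau-8\tau^2)+(M-m)(4\tau^2-b^2)}{\sqrt m}\ \longrightarrow\ 8\sqrt c .
$$
The first $m$ summands in (4) have variances tending to $4$ and bounded fourth moments. By Lyapunov's central limit theorem, their centered contribution to $W$ converges in distribution to $\mathcal N(0,4)$. The remaining contribution has variance $O(M\tau^4/m)\to0$. Hence
$$
\mathbb P\big(B^{(M)}_{22}\le B^{(M)}_{33}\big)\ \longrightarrow\ \Phi(-4\sqrt c),
$$
where $\Phi$ is the standard normal distribution function. For any $\delta<1/2$, this limit exceeds $\delta$ when $c$ is small. No threshold of order $o(\tau^{-3})$ can therefore replace (8) under assumption (3) alone.

## VI. CONCLUSION

The spectral consistency result of [5] follows from Markov's inequality, one Gaussian integral, and two $2\times2$ determinants. Comparing the diagonal entries directly shortens the proof and gives the optimal power of $\tau$ in the sample size for the ordering.

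Questions not addressed here include: (i) the best constant in (8); (ii) an equally short argument with exponential bounds for non-Gaussian inputs; and (iii) finite-sample guarantees for the Laplacian returned by the convex program of [5].

## REFERENCES

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, no. 1, pp. 215–233, 2007.

[2] G. Mateos, S. Segarra, A. G. Marques, and A. Ribeiro, "Connecting the dots: Identifying network structure via graph signal processing," *IEEE Signal Process. Mag.*, 2019. arXiv:1810.13066.

[3] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, no. 3, pp. 467–483, 2017.

[4] B. Pasdeloup, V. Gripon, G. Mercier, D. Pastor, and M. G. Rabbat, "Characterization and inference of graph diffusion processes from observations of stationary signals," arXiv:1605.02569, 2016.

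[5] S. Segarra, M. T. Schaub, and A. Jadbabaie, "Network inference from consensus dynamics," in *Proc. IEEE Conf. Decision and Control*, 2017. arXiv:1708.05329.

[6] Y. Zhu, M. T. Schaub, A. Jadbabaie, and S. Segarra, "Network inference from consensus dynamics with unknown parameters," *IEEE Trans. Signal Inf. Process. Netw.*, 2020. arXiv:1908.01393.

[7] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013. arXiv:1306.2872.

[8] I. Ziemann, "An elementary proof of the Hanson–Wright inequality," arXiv:2509.00881, 2025.

[9] N. Vaswani and S. Nayer, "A simple generalization of a result for random matrices with independent sub-Gaussian rows," arXiv:1612.00127, 2016.

[10] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, pp. 493–507, 1952.

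[11] M. Ahmed, M. Ghazal, M. Mahadi, and T. Y. Al-Naffouri, "Quadratic forms in Gaussian random variables: Theoretical results and applications," arXiv:2605.09577, 2026.

[12] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*. Wiley, 1965.
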